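# Less than one dynamic program per piece: faster multi-parameter tuning of sequence alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** To tune a sequence aligner exactly, one partitions the parameter space into pieces on which the optimal alignment is fixed. Known output-sensitive algorithms spend at least the time of one quadratic dynamic program on each piece. We show that this is unnecessary for any fixed number $d$ of parameters, provided the parameters weigh integer counts such as mismatches, spaces and gaps. Let $n$ be the sequence length and $\Phi$ the combinatorial size of the partition, which is proportional to the number of pieces when $d\le 3$. Put $\gamma=d(d-1)/(d+1)$. For linear gap costs, we compute all pieces and their alignments in time $\tilde O(n^2\Phi^{1-1/(\gamma+2)})$, and we show that the saving in the exponent cannot exceed $1/\gamma$. For affine gap costs, and for every other finite-state alignment model, we obtain expected time $\tilde O(n^2\Phi^{1-c/d})$ with an absolute constant $c>0$.

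## 1 Introduction

Data-driven algorithm design chooses the parameters of an algorithm from training instances [GR16]. Sequence alignment is a standard example [BDD+21]. The cost of an alignment is a weighted sum of $d$ feature counts, and for fixed weights a dynamic program (DP) finds a cheapest alignment in time $T_{\rm DP}=O(n^2)$. As the weights vary, the output is constant on each of $R$ convex cones, called pieces. Empirical risk minimization (ERM) can be carried out by computing the pieces of every training instance and overlaying them.

Balcan, Seiler and Sharma [BSS24] study this computation from an output-sensitive viewpoint. For one instance they obtain time $O(RT_{\rm DP})$ when $d=2$. For general $d$, their execution DAG takes $T_{\rm DP}$ times a polynomial in the largest number of pieces of any subproblem. The incremental method of Dewey et al. [DHW+06] runs the DP $R+F$ times, where $F$ is the number of extreme rays of the partition.

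All of these bounds are at least $RT_{\rm DP}$, which looks like a natural floor. Each piece has its own optimal alignment, and finding one takes essentially quadratic time under the strong exponential time hypothesis [BK15]. We ask whether *each piece really costs a dynamic program*, and we show that it does not.

| Model | $d$ | Prior work | This paper | Worst case, before | Worst case, now |
|---|---|---|---|---|---|
| Linear gaps | $2$ | $n^2R$ | $n^2R^{5/8}$ | $n^{8/3}$ | $n^{29/12}$ |
| Linear gaps | $3$ | $n^2R$ | $n^2R^{5/7}$ | $n^{7/2}$ | $n^{43/14}$ |
| Linear gaps | any | $n^2(R+F)$ | $n^2\Phi^{1-1/(\gamma+2)}$ | $n^{\gamma+2}$ | $n^{\gamma+1+2/(\gamma+2)}$ |
| Affine gaps | $3$ | $n^2R$ | $n^2R^{1-c/3}$ | $n^{7/2}$ | $n^{7/2-c/2}$ |
| Any finite-state model | any | $n^2(R+F)$ | $n^2\Phi^{1-c/d}$ | $n^{\gamma+2}$ | $n^{\gamma+2-c/3}$ |

**Table 1.** Time to compute the pieces of one instance, up to polylogarithmic factors. The prior bounds [DHW+06, BSS24] count only the DP runs. Here $\gamma=d(d-1)/(d+1)$, and $\Phi$ is the number of flags (Section 2.2). Our bounds in the last two rows hold in expectation.

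### 1.1 Our contributions

1. For linear gap costs we give a deterministic algorithm that runs in time $\tilde O(n^2\Phi^{1-1/(\gamma+2)})$ (Theorem 4.3). On instances with $\Theta(n^\gamma)$ pieces, the largest possible order, it spends $\tilde O(n^{1+2/(\gamma+2)})$ time per piece. As $d$ grows, this approaches the time needed to write down an alignment.
2. For every finite-state model we give a Las Vegas algorithm with expected time $\tilde O(n^2\Phi^{1-c/d})$ (Theorem 5.3). This covers the model with mismatches, spaces and gaps in [BSS24], and all the models used in [DHW+06].
3. No algorithm that outputs the alignments can save more than $1/\gamma$ in the exponent of $\Phi$ (Theorem 4.4). The best possible saving is therefore $(1+O(1/d))/d$ for linear gaps, and $\Theta(1/d)$ in general.

These bounds can be substituted for the single-instance time $T_S$ in the ERM bounds of [BSS24].

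The results have two limits of scope. First, we need bounded integer features. The concrete models of [BSS24] have them, but their abstract update rule also allows real ones. Second, for $d\ge4$ the quantity $\Phi$ can exceed $R+F$ by more than a constant factor, although both have worst-case order $n^\gamma$.

### 1.2 Motivation from prior empirical work

Dewey et al. [DHW+06] computed parametric alignments for 877,982 pairs of *Drosophila* segments. On a sample of these, the average number of pieces was about 48, 581 and 6,406 for $d=3,4,5$. Their measured running times follow the output size times the product of the sequence lengths, which is the term that we reduce. Our results are asymptotic, and we do not claim that the algorithms are practical as they stand.

### 1.3 Key insights and challenges

Cut the DP table into $b\times b$ blocks. The feature vectors of the paths between two boundary nodes of a block span a lattice polytope of diameter $O(b)$. Its complexity depends only on $b$, however many pieces the whole instance has. We can therefore solve every block once, for all parameter values, and let later runs of the DP visit only block boundaries. Three obstacles arise.

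First, a block must report its optimal path costs for a new parameter in polylogarithmic time. General point-location structures would take $b^{\Theta(d^2)}$ space. We instead store a table that separates only *lattice points* from the polytope, and we run an integer cutting-plane method on this table.

Second, crossing a block is a min-plus matrix–vector product, which naively costs as much as running the DP in the block. Planarity resolves this for linear gaps, but fails for affine gaps. In that case we process many parameter values together. Their matrices differ, but they fall into few classes that share the orderings needed for a fast min-plus product.

Third, processing parameter values together requires knowing many of them in advance, whereas existing methods choose them one at a time. We give an output-sensitive enumeration that asks its queries in batches.

### 1.4 Related work

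*Parametric alignment.* The problem goes back to [WEL92, GBN94]. Pachter and Sturmfels [PS04] formulate it through polytopes and propagate these along the DP. The bound $R=O(n^\gamma)$ follows from Andrews' theorem on lattice polytopes [And63]; see [PS04, DHW+06]. For $d=2$ it is tight even for binary sequences [Vin09]. Elizalde and Woods [EW07] use integrality to bound the number of behaviours of a model over all inputs, which is close in spirit to our use of small blocks.

*Boundary distance tables.* Blocking the DP table is due to Masek and Paterson [MP80]. Boundary-to-boundary tables and their monotonicity are standard for fixed costs [AALM90, CLZ03, FR06]. We share one table among all parameter values.

*Optimization with oracles.* We use the equivalence of separation and optimization [GLS88], and integer programming in fixed dimension [Len83]. Cutting at a lattice point near the centroid is an idea from integer convex minimization; see [OWW14].

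*Min-plus products.* Section 5 relies on the thin matrix product algorithm with which Alman and Vassilevska Williams [AV26] refuted the APSP hypothesis. Our reduction to it follows Fredman's trick [Fre76] and the sampling approach of Chan, Vassilevska Williams and Xu [CVX22].

## 2 Preliminaries

### 2.1 Alignment graphs

The integers $d\ge2$, $\kappa$ and $W$ are constants. The notation $\tilde O$ hides factors polylogarithmic in $n$, which may depend on these constants.

**Definition 1 (Alignment graph).** An *alignment graph* has nodes $(x,y,q)$, with position $(x,y)\in\{0,\dots,n\}^2$ and state $q\in[\kappa]$. Each edge increases the position by $(1,0)$, $(0,1)$ or $(1,1)$, and carries a vector in $\{-W,\dots,W\}^d$. The edges at a node can be listed in constant time. An *alignment* is a path from the source $(0,0,1)$ to a prescribed final position, and we assume that one exists. The graph has *linear gaps* if $\kappa=1$ and each of the three edges is present wherever it fits.

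The *feature vector* $z$ of a path is the sum of its edge vectors, and its cost at $\rho\in\mathbb R^d$ is $\rho\cdot z$. Counting transitions, transversions and spaces gives a linear-gap graph with $d=3$. Affine gap costs need $\kappa=3$.

We draw $x$ downwards and $y$ rightwards. By enlarging the grid, we assume that $n$ is a power of two. The DP computes the distance $\delta_\rho(v)$ from the source to every node $v$. It then traces back from the final position, breaking ties by a fixed priority.

### 2.2 Pieces and output size

The *alignment polytope* is the convex hull of the feature vectors of all alignments. It is a lattice polytope in $[-2Wn,2Wn]^d$. The *piece* of a vertex is the cone of all $\rho\in\mathbb R^d$ for which that vertex has minimum cost. In the interior of a piece the set of optimal alignments is fixed, and hence so is the output of the DP.

A *flag* of a polytope is a maximal chain of nonempty proper faces. The flags determine the pieces and their adjacencies. We write $R$ for the number of vertices and $\Phi$ for the number of flags. For $d\le3$, Euler's formula gives $\Phi\le12R$.

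An *oracle* for a polytope $P$ takes a rational $\rho$ with $\tilde O(1)$ bits and returns a minimizer of $\rho\cdot z$ over $P$. Adding $(\eta,\eta^2,\dots,\eta^d)$ to $\rho$, for a small $\eta$ with $\tilde O(1)$ bits, selects the lexicographically least minimizer. We may therefore assume that queries are *generic*, meaning that they are not orthogonal to any nonzero integer vector within the polynomial range under consideration.

### 2.3 Known results

**Theorem 2.1 ([BL98]).** *A $d$-dimensional lattice polytope of volume $v$ has $O(v^{(d-1)/(d+1)})$ flags.*

Consequently, a lattice polytope in $[-B,B]^d$ has $O(B^\gamma)$ flags. If its dimension is less than $d$, apply the theorem to an injective coordinate projection.

**Theorem 2.2 ([GLS88, Chapter 6]).** *Given a separation oracle for a rational polytope, one can find a vertex optimizing a linear objective in oracle time polynomial in the dimension, the bit length of the objective, and a bound on the bit length of each defining inequality.*

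**Theorem 2.3 ([Len83]).** *In fixed dimension, integer linear programs can be solved in polynomial time. If a full-dimensional rational polytope contains no lattice point, a nonzero integer direction in which it has width $O(1)$ can be found in polynomial time.*

**Theorem 2.4 ([AV26, Theorem 1]).** *Let $N\ge D^{18}$, and let $X\in\mathbb Z^{N\times D}$ and $Y\in\mathbb Z^{D\times N}$ have entries of absolute value $N^{O(1)}$. Any prescribed set of at most $N^2/\sqrt D$ entries of $XY$ can be computed deterministically in $O(N^2/D^{0.063})$ operations on $O(\log N)$-bit integers.*

## 3 Output-sensitive tools for lattice polytopes

In this section $P\subseteq[-B,B]^d$ is a lattice polytope given by an oracle, and $B\le n^{O(1)}$. Its affine hull can be found with $O(1)$ queries (Appendix A). After an injective coordinate projection we may assume that $P$ is full-dimensional. Dimensions zero and one are trivial.

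### 3.1 Enumeration with batched queries

Choose a point $o(G)$ in the relative interior of each face $G$. A flag $G_0\subset\dots\subset G_{d-1}$ defines the cone generated by the vectors $o(G_i)-o(P)$. These $\Phi$ *flag cones* come from a barycentric subdivision of $P$, so they triangulate $\mathbb R^d$. We call their facets *walls*. Each wall belongs to two cones, and the adjacency graph of the cones is connected.

**Lemma 3.1.** *The points $o(G)$ can be chosen with $O(\log n)$ bits so that the following holds. Given $u\ne0$ with $\tilde O(1)$ bits, a flag whose cone contains $u$ can be found deterministically with $\tilde O(1)$ queries and time.*

We call this operation *locating* $u$. The proof is in Appendix A.

A wall is *free* if exactly one of its two cones has been discovered. To *cross* it, take the sum of its generators, subtract $\eta$ times the remaining generator of the discovered cone, and locate the result. Since all generators have $O(\log n)$ bits, a small enough $\eta=n^{-O(1)}$ gives a point inside the other cone.

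> **Algorithm 1: BatchedEnumeration$(K)$**
>
> 1. Discover one cone by locating an arbitrary nonzero point.
> 2. While there are at least $K$ free walls, cross $K$ of them in parallel.
> 3. If there is no free wall, stop.
> 4. Otherwise, let $U$ be the part of $[-1,1]^d$ covered by undiscovered cones. Locate $\Theta(K\log n)$ independent, nearly uniform random points of $U$, and return to step 2.

**Theorem 3.2.** *For every $K\ge1$, Algorithm 1 finds all flags of $P$. In expectation it uses $\tilde O(1+\Phi/K)$ batches of at most $K$ queries, and $\tilde O(\Phi+K^3)$ further time. If it is aborted once more than $\Phi'$ flags are known, these bounds hold with $\Phi'$ in place of $\Phi$. For $K=1$ it is deterministic.*

*Proof.* By connectivity, the algorithm stops only when every cone is known. A cone has $d$ walls, so each iteration of step 2 discovers at least $K/d$ cones. Each iteration uses $\tilde O(1)$ batches. For $K=1$, step 4 never runs. It remains to implement step 4 and to bound how often it runs.

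*Sampling.* Fix an interior point $r$ of a discovered cone. For almost every $x$ in the cube, the indicator of $x\in U$ is the signed number of free walls crossed by the segment from $r$ to $x$. The sign of a wall depends only on which side of it $r$ lies. The points $x$ whose segment crosses a given wall form a polyhedron with $O(1)$ facets. So the volume of $U$ inside any box is a signed sum of fewer than $K$ volumes of constant-size polytopes. It can be computed exactly in time $\tilde O(K^2)$.

By repeated bisection, choose a dyadic subcube of side $n^{-C}$ with probability proportional to the volume of $U$ inside it, and locate its center. Each cone occupies volume at least $n^{-O(1)}$ in the cube. The subcubes that meet its boundary have total volume $O(n^{-C})$. Hence, for a large constant $C$, each undiscovered cone is hit with probability at least half its share of $\operatorname{vol}U$. One execution of step 4 takes $\tilde O(K^3)$ time and $\tilde O(1)$ batches.

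*Progress.* When step 4 starts, the set of undiscovered cones is determined by the free walls and their discovered sides, again by connectivity. There are fewer than $K$ free walls, so only $n^{O(K)}$ sets can occur at such a moment.

Consider one of these sets that consists of currently undiscovered cones and holds at least half of $\operatorname{vol}U$. Each sample misses it with probability at most $3/4$. By a union bound, with probability at least $1/2$ the samples hit every such set. In that event, $\operatorname{vol}U$ has at least halved by the next execution of step 4. A nonempty $U$ has volume at least $n^{-O(1)}$, so step 4 runs $O(\log n)$ times in expectation. ∎

### 3.2 Replacing an oracle by a table

**Theorem 3.3.** *With $\tilde O(B^\gamma)$ queries and $\tilde O(B^{d-1})$ further time, one can deterministically build a table that answers every oracle query for $P$ in time $\tilde O(1)$.*

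*Proof.* *Construction.* Let $P_e$ be the projection of $P$ onto the first $e$ coordinates. The oracle for $P$ gives an oracle for $P_e$. For each $e\in[d]$, compute the $O(B^\gamma)$ flags of $P_e$ by Theorem 3.2 with $K=1$. Triangulate the boundary of $P_e$ by taking, for each flag, the lexicographically least vertices of its faces, and discarding degenerate simplices. This is the pulling triangulation.

For every lattice point of $P_{e-1}$, store one upper and one lower facet of $P_e$ whose projections contain it. To do so, list the lattice points in the projection of each non-vertical boundary simplex. Theorem 2.3 allows this in time $\tilde O(1)$ per point. A full-dimensional lattice simplex of volume $v$ contains $O(v)$ lattice points, and the projected volumes sum to $2\operatorname{vol}P_{e-1}$. The total time is thus $\tilde O(B^{d-1})$.

The table lets us *test* a lattice point $z$. If $(z_1,\dots,z_{e-1})\in P_{e-1}$, the two stored facets decide whether $(z_1,\dots,z_e)\in P_e$. Running through $e=1,\dots,d$, we either confirm that $z\in P$ or find an inequality that is valid for $P$ and violated by $z$.

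*Queries.* Given a generic $\rho$, run the following procedure on $Z=[-B,B]^d$. Return the cheapest tested point that lies in $P$.

1. Using integer programming, find the affine hull $L$ of $Z\cap\mathbb Z^d$, and replace $Z$ by $Z\cap L$. If $L$ is empty, stop. If $L$ is a point, test it and stop.
2. Let $p$ be the centroid of $Z$. If $(Z+p)/2$ contains a lattice point $z$, test $z$.
   - If $z\in P$, intersect $Z$ with $\{x:\rho\cdot x\le\rho\cdot z\}$ and return to step 1.
   - Otherwise, let $h\cdot x\le\beta$ be the violated inequality. Stop if $h\cdot x$ is constant on $L$. If it is not, intersect $Z$ with $\{x:h\cdot x\le h\cdot z\}$ and return to step 1.
3. If $(Z+p)/2$ contains no lattice point, apply Theorem 2.3 inside $L$. It covers the lattice points of $Z$ by $O(1)$ parallel hyperplanes of $L$. Recurse on the intersection of $Z$ with each of them.

The minimizer over $P$ is a lattice point, and some branch always retains it. That branch can end only by testing it, so the answer is correct.

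For the running time, write $z=(y+p)/2$ with $y\in Z$ in step 2. Then $z$ is the centroid of $(Z+y)/2\subseteq Z$. The cut passes through $z$, and its normal is not orthogonal to $L$; in the first case this holds because $\rho$ is generic. By Grünbaum's inequality [Grü60], each side of a hyperplane through the centroid of a convex body holds at least a third of its volume. So the cut removes at least a $2^{-d}/3$ fraction of the volume of $Z$ in $L$.

After step 1, this volume lies between $1/d!$ and $n^{O(1)}$, since $Z$ contains a lattice simplex spanning $L$. Hence $O(\log n)$ cuts occur before the dimension drops. There are $O(1)$ branches in all. Every polytope that arises has $O(\log n)$ constraints with $\tilde O(1)$ bits each, so every step takes time $\tilde O(1)$. ∎

## 4 Alignment with linear gap costs

**Problem setup.** Fix a power of two $b\le n$. Cut the grid into $b\times b$ squares. Halve these repeatedly, alternating between the two directions, down to unit cells. We call all the resulting closed rectangles *blocks*.

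The *inputs* of a block are the nodes on its left and top sides. Its *outputs* are the nodes on its bottom and right sides. For an input $j$ and an output $k$, let $P(j,k)$ be the convex hull of the feature vectors of the paths from $j$ to $k$. Let $D_\rho(j,k)$ be the minimum of $\rho\cdot z$ over $P(j,k)$, or $+\infty$ if there is no path. Every path from the source to $k$ passes through an input, so
$$\delta_\rho(k)=\min_j\{\delta_\rho(j)+D_\rho(j,k)\}.\tag{1}$$
We always store a distance together with a feature vector that attains it.

### 4.1 An algorithm that is sublinear in the number of pieces

**Lemma 4.1.** *For any alignment graph, tables as in Theorem 3.3 for all polytopes $P(j,k)$ of all blocks can be built in time $\tilde O(n^2b^{\gamma+1})$.*

*Proof.* Unit cells are handled directly. Consider a block with longer side $s$ whose two halves have been processed. If $j$ and $k$ lie in the same half, their table already exists. Otherwise every path from $j$ to $k$ meets the common side of the halves, and
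$$D_\rho(j,k)=\min_w\{D_\rho(j,w)+D_\rho(w,k)\},$$
where $w$ ranges over the $O(s)$ nodes of that side. This gives an oracle for $P(j,k)$ with cost $\tilde O(s)$.

Since $P(j,k)\subseteq[-2Ws,2Ws]^d$, Theorem 3.3 builds its table in time $\tilde O(s^{\gamma+1}+s^{d-1})=\tilde O(s^{\gamma+1})$. There are $O(n^2/s^2)$ blocks of this size, each with $O(s^2)$ pairs. Summing over $s$ proves the bound. ∎

**Lemma 4.2.** *Suppose that the graph has linear gaps and the tables of Lemma 4.1 are available. For any generic $\rho$, the alignment returned by the DP can be computed in time $\tilde O(n^2/b)$.*

*Proof.* Order the inputs of a block up the left side and then along the top. Order its outputs along the bottom and then up the right side. Let $j(k)$ be the first minimizer in (1).

We claim that $j(k)$ is nondecreasing. Suppose that $k<k'$ and $j(k')<j(k)$. The graph is planar, so the optimal paths from $j(k)$ to $k$ and from $j(k')$ to $k'$ share a node. Exchanging their tails preserves the total cost, so both new paths are optimal. Then $j(k')$ is a minimizer for $k$, a contradiction.

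We can therefore evaluate (1) for the middle output, split the inputs at its minimizer, and recurse on both sides. For a block with longer side $s$, this takes $O(s\log s)$ table queries. Compute the distances on the top and left sides of the grid directly, and then process the $b\times b$ squares row by row. In time $\tilde O(n^2/b)$ we obtain $\delta_\rho$ on the boundaries of all squares.

Away from the top and left sides of the grid, a traceback step needs the distances at the inputs of one unit cell. Given the distances at the inputs of a block, evaluating (1) on its first half yields those at the inputs of both halves. We descend in this way only into blocks that the traceback visits. It visits $O(n/s)$ blocks with longer side $s$, so it takes time $\tilde O(n)$ in total. ∎

**Theorem 4.3.** *For a linear-gap alignment graph, all flags of the alignment polytope, all pieces, and the alignment returned by the DP on each piece can be computed deterministically in time*
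$$\tilde O\big(n^2\,\Phi^{1-1/(\gamma+2)}\big).$$

*Proof.* For $b=1,2,4,\dots$, build the tables and run Algorithm 1 with $K=1$, using Lemma 4.2 as the oracle. Unless $b=n$, abort the run once more than $b^{\gamma+2}$ flags are known. Since $\Phi=O(n^\gamma)$, each stage costs
$$\tilde O\big(n^2b^{\gamma+1}+b^{\gamma+2}\cdot n^2/b\big)=\tilde O(n^2b^{\gamma+1}).$$
The last stage has $b=O(\Phi^{1/(\gamma+2)})$ and dominates the sum.

For each vertex, the sum of the primitive inner normals of its incident facets lies in the interior of its piece. So $R\le\Phi$ further calls to Lemma 4.2 produce the alignments. ∎

The same doubling answers any $Q\le n^{\gamma+2}$ adaptive queries in time $\tilde O(n^2Q^{1-1/(\gamma+2)})$. In particular, it also speeds up the $R+F$ runs of the DP in [DHW+06].

### 4.2 A nearly matching lower bound

**Theorem 4.4.** *For every $d\ge2$ there are arbitrarily large linear-gap instances, over an alphabet that grows with $n$, with $R=\Theta(\Phi)=\Theta(n^\gamma)$. Hence an algorithm that writes out an alignment for each piece in time $\tilde O(n^2\Phi^{1-\varepsilon})$ must have $\varepsilon\le1/\gamma$. An algorithm that only lists the pieces must have $\varepsilon\le2/\gamma$.*

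The proof is in Appendix B. Since $\gamma=d-2+2/(d+1)$, both $1/(\gamma+2)$ and $1/\gamma$ are $(1+O(1/d))/d$.

## 5 Affine gaps and general finite-state models

**Overview of techniques.** With several states, two paths can cross without sharing a node, so the monotonicity used in Lemma 4.2 is lost. We instead evaluate (1) for many values of $\rho$ at once. This is not an ordinary min-plus matrix product, because the matrix $D_\rho$ changes with the query. We first show that agreement on certain orderings is enough. We then use Theorem 3.3 to sort the queries into few classes that have this agreement.

Throughout this section, $g$ is a power of two and $N=g^{864}$.

### 5.1 Min-plus products with compatible matrices

Call matrices $D^1,\dots,D^N\in\mathbb Q^{N\times N}$ *compatible* if, for all $j,j',k,k'$, the sign of
$$D^t(j,k)-D^t(j',k)-D^t(j,k')+D^t(j',k')\tag{2}$$
does not depend on $t$.

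**Lemma 5.1.** *Let $D^1,\dots,D^N$ be compatible, and let $x^1,\dots,x^N\in\mathbb Q^N$. Suppose that each entry can be accessed in time $\tilde O(1)$. Then a minimizer $j$ of $x^t(j)+D^t(j,k)$ can be found for every pair $(t,k)$ in total expected time $\tilde O(N^3/g)$.*

*Proof.* Put $a=g^{24}$, and split the indices $j$ into $N/a$ sets of size $a$. It suffices to find the minimizers within one such set $J$ in expected time $\tilde O(aN^2/g)$.

Say that $j$ *beats* $j'$ at $(t,k)$ if its value is smaller, with ties decided by index. For each pair $j\ne j'$ in $J$, sort the columns $k$ by $D^1(j,k)-D^1(j',k)$. By compatibility, this order also sorts the corresponding differences of every $D^t$. So for each $t$, the columns at which $j$ beats $j'$ form a prefix of the order, which we find by binary search. Cut each order into $ag^2$ consecutive buckets of equal size. All of this takes time $\tilde O(a^2N)$.

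Choose a uniformly random subset of $J$ of size $a/g$. For each $(t,k)$, find the best element of this subset directly, and call it the *pivot*. This takes time $\tilde O(aN^2/g)$. The expected number of elements of $J$ that beat a given pivot is $(a-a/g)/(a/g+1)<g$. We now examine all these elements, keeping the best one seen for each $(t,k)$.

*Partly covered buckets.* For each $(t,j,j')$, the prefix ends inside at most one bucket. For every $k$ in that bucket, examine $j$ at $(t,k)$. The number of examinations is at most $Na^2\cdot N/(ag^2)=aN^2/g^2$.

*Fully covered buckets.* Split $J$ into $g^2$ parts of size $a/g^2$. Fix a part $J'$ and an index $j'\in J$. Define $0/1$ matrices $X$ and $Y$ whose inner index is a pair $(j,\beta)$, where $j\in J'$ and $\beta$ is a bucket of the order for $(j,j')$:

- $X[t,(j,\beta)]=1$ if $\beta$ lies wholly in the prefix for $t$.
- $Y[(j,\beta),k]=1$ if $k\in\beta$.

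For $j=j'$ we use zeros. The inner dimension is $(a/g^2)\cdot ag^2=a^2$, and $N=(a^2)^{18}$.

We need $(XY)[t,k]$ only at the pairs whose pivot is $j'$. Split these pairs into sets of size at most $N^2/a$. Over all $j'$ there are at most $2a$ such sets. By Theorem 2.4, each set and each part take $O(N^2/a^{0.126})=O(N^2/g^3)$ operations, for a total of $O(aN^2/g)$. Writing down the matrices takes less time than this.

Whenever $(XY)[t,k]>0$, examine all of $J'$ at $(t,k)$. Such a part contains an element that beats the pivot. So the expected number of these examinations per pair is at most $g\cdot a/g^2=a/g$.

If $j$ beats the pivot at $(t,k)$, then $k$ lies in a partly or fully covered bucket. In either case $j$ is examined, so the result is always correct. ∎

### 5.2 Processing a batch of parameter values

**Lemma 5.2.** *Let $3\kappa\le N\le\sqrt n$ and $K=N^{9d}$. For any alignment graph and any $K$ generic parameter vectors, the alignments returned by the DP can be computed in expected time $\tilde O(Kn^2/g)$.*

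*Proof.* Let $b$ be the largest power of two with $\kappa(2b+1)\le N$, and build the tables of Lemma 4.1. A $b\times b$ square has at most $N$ inputs and at most $N$ outputs. Pad both sets to size $N$ with unreachable nodes.

Replace $+\infty$ by a number $M$ that exceeds ten times the absolute cost of every path under every vector in the batch. An output whose computed distance exceeds $M/2$ is unreachable, and we reset its distance to $M$.

*Signatures.* Fix a square. Let $V_{jk}(\rho)$ be the minimizer over $P(j,k)$, or $0$ if there is no path. Let $S$ be the Minkowski sum of all the nonempty polytopes $P(j,k)$. It is a lattice polytope with coordinates $O(N^3)$. A vertex of a Minkowski sum decomposes uniquely into points of the summands. Hence the minimizer of $\rho$ over $S$ determines the whole array $V=(V_{jk}(\rho))$.

Given $V$, consider the sum of segments
$$Z_V=\sum_{j,j',k,k'}\big[\,0,\;V_{jk}-V_{j'k}-V_{jk'}+V_{j'k'}\,\big].$$
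It is a lattice polytope with coordinates $O(N^5)$. By the same uniqueness, the minimizer of a generic $\rho$ over $Z_V$ determines the sign of $\rho$ on each segment.

The *signature* of $\rho$ is the pair of its minimizers over $S$ and $Z_V$. It determines all the signs (2) for $D_\rho$. Indeed, each expression (2) is a fixed integer multiple of $M$ plus the product of $\rho$ with one segment vector, and a nonzero multiple of $M$ dominates. So queries with equal signatures have compatible matrices.

Counting lattice points shows that there are $O(N^{8d})$ signatures. We build a table for $S$ by Theorem 3.3, and a table for $Z_V$ the first time that $V$ occurs. The oracles for $S$ and $Z_V$ cost $\tilde O(N^2)$ and $\tilde O(N^4)$ per call. Since $\gamma\le d-1$, all these tables take time $\tilde O(N^{8d})$ per square. With them, a signature is computed in time $\tilde O(1)$.

*Evaluation.* Process the squares row by row, for all $K$ queries together. In each square, sort the queries by signature and split each class into groups of $N$. By Lemma 5.1, evaluating (1) for a full group takes expected time $\tilde O(N^3/g)$. The $O(N^{8d+1})$ leftover queries cost $\tilde O(N^2)$ each, which totals $\tilde O(KN)$ because $d\ge2$.

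A square thus costs $\tilde O(KN^2/g)$, and there are $O(n^2/N^2)$ squares. The time spent on tables is within this bound.

For the traceback, rerun the DP inside each of the $O(n/b)$ squares visited, starting from the known distances at its inputs. This takes time $\tilde O(nb)=\tilde O(n^2/g)$ per query. ∎

**Theorem 5.3.** *Let $c=4\cdot10^{-5}$. For any alignment graph, a Las Vegas algorithm computes all flags of the alignment polytope, all pieces, and the alignment returned by the DP on each piece in expected time*
$$\tilde O\big(n^2\,\Phi^{1-c/d}\big).$$

*Proof.* Try the guesses $\Phi'=1,2,4,\dots$ in turn. For each guess, let $g$ be the largest power of two for which $K=g^{864\cdot9d}$ satisfies $K^3\le\Phi'$. Then $g=\Theta(\Phi'^{\,1/(23328d)})$.

Since $\Phi'=O(n^d)$, we have $N=O(n^{1/27})$. So Lemma 5.2 applies unless $g$ or $n$ is bounded by a constant, and in those cases the ordinary DP meets the same bound.

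Run Algorithm 1 with batch size $K$, and abort once more than $\Phi'$ flags are known. By Theorem 3.2 and Lemma 5.2, the expected time is
$$\tilde O\big((1+\Phi'/K)\cdot Kn^2/g+\Phi'+K^3\big)=\tilde O(n^2\Phi'/g).$$
The last guess satisfies $\Phi'<2\Phi$ and dominates the sum, and $1/23328>c$. Finally, query one interior point of each piece, as in Theorem 4.3, using $\lceil R/K\rceil$ further batches. ∎

## 6 Conclusion

For any fixed number of integer features, the pieces of an alignment instance can be found with a saving polynomial in the output size over running one dynamic program for each. The best saving in the exponent has order $1/d$, and for linear gaps we determine its leading constant.

Three questions remain open. Our upper and lower bounds are far apart for small $d$. For affine gaps our saving is very small and rests on fast matrix multiplication, and a combinatorial method would be valuable. It would also be interesting to obtain similar savings for dynamic programs that do not run on a grid, such as RNA folding.

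## Appendix A: Proof of Lemma 3.1

Suppose that we have an oracle for a face $G$, perturbed so that it returns lexicographically least minimizers. Start with the least vertex of $G$. By a fixed rule, choose a basis of the linear functionals that are constant on the vertices found so far, and minimize and maximize each of them. Add the first answer that lies outside the current affine hull, and repeat until there is none.

After $O(1)$ queries we have an affine basis of $G$ consisting of vertices. Let $o(G)$ be their average. This point lies in the relative interior of $G$, has $O(\log n)$ bits, and depends only on $G$.

Next we find where a ray from $o(G)$ in direction $u$ leaves $G$. Work in coordinates on the affine hull of $G$, and consider the polar polytope
$$G^*=\{h:\ h\cdot(x-o(G))\le1\text{ for all }x\in G\}.$$
An oracle for $G$ is a separation oracle for $G^*$. By Theorem 2.2, we can find a vertex $h$ of $G^*$ that maximizes $h\cdot u$, using $\tilde O(1)$ queries and time. This vertex describes a facet of $G$ that contains the exit point $o(G)+u/(h\cdot u)$. Subtracting a large multiple of $h$ from each objective gives an oracle for that facet.

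To locate $u$, shoot a ray from $o(P)$ in direction $u$. This gives a facet $G_{d-1}$ and an exit point $x$. Then shoot a ray inside $G_{d-1}$ from $o(G_{d-1})$ through $x$, in any direction if the two points coincide, and continue down to a vertex $G_0$. Each exit point lies on the segment between the next center and the next exit point. Hence $x\in\operatorname{conv}\{o(G_0),\dots,o(G_{d-1})\}$, and $u$ lies in the cone of this flag. The recursion has depth $d$, so all bounds remain polylogarithmic. ∎

## Appendix B: Proof of Theorem 4.4

Give each symbol one of $d$ colors, and let feature $i$ count the matches of symbols of color $i$. Mismatches and spaces carry the zero vector.

Fix $r\ge1$. For each nonzero $z\in\{-r,\dots,r\}^d$, let $z^+$ and $z^-$ be its positive and negative parts, so that $z=z^+-z^-$. Create a word $X_z$ with $z_i^+$ symbols of color $i$, and a word $Y_z$ with $z_i^-$ symbols of color $i$. All symbols in all these words are distinct. The first sequence is the concatenation of the words $X_zY_z$. The second is the concatenation of the words $Y_zX_z$, in the same order of $z$. Both have length $n=\Theta(r^{d+1})$.

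Let every coordinate of $\rho$ be negative, so that each match lowers the cost. For a given $z$, an alignment cannot match both a symbol of $X_z$ and a symbol of $Y_z$. It can match all of either word, independently for each $z$. The optimal cost is therefore
$$\sum_z\min\{\rho\cdot z^+,\ \rho\cdot z^-\}.$$
This concave function bends along every hyperplane $z^\perp$. So distinct regions of the arrangement $\{z^\perp\}$ in the negative orthant belong to distinct pieces.

The lattice points in a ball of radius $r$ span $\Theta(r^{d(d-1)})$ distinct linear hyperplanes [BHPT01]. The normal line of each of these is a flat of our arrangement. By Zaslavsky's formula [Zas75], the number of regions is the sum over all flats of the absolute value of the Möbius function, and each term is at least one. The arrangement contains the coordinate hyperplanes and is invariant under sign changes, so a $2^{-d}$ fraction of its regions lie in the negative orthant. Thus $R=\Omega(r^{d(d-1)})=\Omega(n^\gamma)$, while Theorem 2.1 gives $R\le\Phi=O(n^\gamma)$.

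Writing out the alignments takes time $\Omega(n^{\gamma+1})$, which forces $2+\gamma(1-\varepsilon)\ge\gamma+1$. Listing the pieces takes time $\Omega(n^\gamma)$, which forces $2+\gamma(1-\varepsilon)\ge\gamma$. These are the two claimed bounds on $\varepsilon$. ∎
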